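# Extremes of Finite-Blocklength Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the largest and the smallest value of the maximal code size at blocklength $n$ and average error probability $\varepsilon$ over all binary-input memoryless symmetric channels of a fixed capacity strictly between zero and one bit. Both are determined up to a constant factor for large $n$, uniformly from $\varepsilon=e^{-\alpha n}$, for some $\alpha>0$, up to any constant below one. To this accuracy, the worst channel is the binary symmetric or the binary erasure channel. At fixed $\varepsilon<\frac12$ the best channel is neither. It has a third-order term $\frac14\ln n$, attained when erasures carry a bias of order $n^{-1/4}$, and we locate its constant term within one bit. We also show that, for every code with two distinct codewords, the erasure channel is a strict local *maximum* of the error probability in this class.

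## I. Introduction

Channels of equal capacity need not be equally useful at a finite blocklength. For binary-input memoryless symmetric (BIMS) channels, the known comparisons single out the binary erasure channel (BEC) and the binary symmetric channel (BSC). Without coding, the BEC has the largest error probability at a given capacity and the BSC the smallest (see [1]). For error exponents the order is reversed. Guillén i Fàbregas, Land and Martinez [1] proved that, at equal capacity, Gallager's function $E_0$ and the dispersion $V$ satisfy
$$E_0^{\rm bsc}(\rho)\le E_0(\rho)\le E_0^{\rm bec}(\rho)\quad(\rho>-1),\qquad V^{\rm bec}\le V\le V^{\rm bsc}.\tag{1}$$
Alsan [2] generalized the first pair of inequalities. The same two channels are extreme in the more-capable order [3], which gives a comparison of error probabilities with a loss that grows with the blocklength [4].

It is suggested in [1] that, for the exact error probability, the two channels may exchange roles at some rate $R_n$. This leaves open whether either is extreme at all. Which channel of capacity $C$ is actually the best, and which the worst, once the blocklength and the error probability are prescribed?

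We use nats, write $\ell=\ln2$, fix $0<C<\ell$, and let $\mathcal W$ be the set of BIMS channels of capacity $C$. A code is a list of $M$ equiprobable words in $\{0,1\}^n$, and $P_e$ is its average error probability under maximum-likelihood decoding. Let $M^*(W)$ be the largest $M$ for which $P_e\le\varepsilon$ is possible on $W$, and put
$$M^+=\max_{W\in\mathcal W}M^*(W),\qquad M^-=\min_{W\in\mathcal W}M^*(W).\tag{2}$$
We write $M^{\rm bec}$ and $M^{\rm bsc}$ for the values at the BEC and the BSC. Let $\phi$ and $Q$ be the standard Gaussian density and tail function, and let $z=Q^{-1}(\varepsilon)$. For a fixed channel and fixed $\varepsilon$, it is known [5]–[8] that
$$\ln M^{\rm bec}=nC-z\sqrt{nV^{\rm bec}}+O(1),\tag{3}$$
$$\ln M^*(W)=nC-z\sqrt{nV}+\tfrac12\ln n+O(1)\qquad(W\ne{\rm BEC}).\tag{4}$$
These expansions do not determine (2), because the remainder in (4) is not uniform in $W$. Indeed, the channel with the best dispersion is the only one that lacks the logarithmic term.

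In this paper, we prove bounds that are uniform over $\mathcal W$ and use them to find $M^+$ and $M^-$ up to constant factors, for large $n$ and $e^{-\alpha n}\le\varepsilon\le1-\varepsilon_0$. To this accuracy, the exchange suggested in [1] does take place for the worst channel, and it fails for the best one.

## II. Feasible Pairs of Capacity $C$ and Code Size $M$

Let $h$ be the binary entropy function and $H=\ell-C$. The BEC in $\mathcal W$ has erasure probability $p=H/\ell$ and dispersion $V^{\rm bec}=CH$.

We also need the *leaky erasure channel* $W_\delta$. With probability $q=H/h(\frac{1-\delta}2)$ it passes the input through a BSC with crossover probability $\frac{1-\delta}2$, and otherwise it delivers the input intact. The receiver knows which case occurred. Fix $\delta_0\in(0,\frac12)$ such that $q<1$ for $\delta\le\delta_0$. Then $W_\delta\in\mathcal W$, and $W_0$ is the BEC.

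**Theorem 1.** *Fix $0<C<\ell$ and $0<\varepsilon_0<\frac12$. There is $\alpha>0$ such that the following hold for all sufficiently large $n$ and all $e^{-\alpha n}\le\varepsilon\le1-\varepsilon_0$, with remainders bounded in terms of $C$ and $\varepsilon_0$ only.*

1. *The best channel satisfies*
$$\ln M^+=\begin{cases}\ln M^{\rm bec}+\dfrac12\ln\dfrac{n}{1+z\sqrt n}+O(1),&\varepsilon\le\frac12,\\[2mm] \ln M^{\rm bsc}+O(1),&\varepsilon\ge\frac12.\end{cases}\tag{5}$$
*The first line is attained by $W_\delta$ with $\delta^2=\delta_0^2/(1+z\sqrt n)$.*

2. *The worst channel satisfies*
$$\ln M^-=\min\{\ln M^{\rm bec},\ln M^{\rm bsc}\}+O(1).\tag{6}$$

*Furthermore, every integer in $[M^-,M^+]$ equals $M^*(W)$ for some $W\in\mathcal W$.*

### A. Proof of Theorem 1

The proof weighs two effects of moving away from the BEC: the dispersion grows, and ties between codewords are broken. One parameter controls both. We write $K$ for positive constants that depend only on $C$ and $\varepsilon_0$ and may change between occurrences.

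As in [1], we represent a BIMS channel as a mixture of BSCs. The output is $(A,x\oplus Z)$, where $A\in[0,\frac12]$ is independent of the input $x$, and $Z$ is Bernoulli$(A)$ given $A$. Channels with the same law of $A$ are identified. With $L=L(a)=\ln\frac{1-a}a$, define
$$c(a)=\ell-h(a),\qquad v(a)=a(1-a)L^2,\qquad u(a)=2a(1-a)\min\{1,L^2\},$$
where $v(0)=u(0)=0$.

The information density $i$ equals $\ln(2(1-A))$ if $Z=0$ and $\ln(2A)$ if $Z=1$. Given $A$, it has mean $c(A)$ and variance $v(A)$. Put $d=i-c(A)$. Let $S,T,D$ be the sums of $i,c(A),d$ over the $n$ channel uses, so that $S=T+D$. Finally, set
$$U=\mathbb E[v(A)],\qquad\bar U=\mathbb E[u(A)],\qquad\sigma^2=nU,\qquad\beta=1-\ell/2.$$
The quantity $U$ is the reverse dispersion of [6]. The next lemma is proved in Appendix A.

**Lemma 1.** *For every $W\in\mathcal W$ and $0\le\lambda\le1$,*
$$\operatorname{Var}\bigl(c(A)+\lambda d\bigr)=V^{\rm bec}+\mathbb E\bigl[\lambda^2v(A)-h(A)c(A)\bigr]\ge V^{\rm bec}+(\lambda^2-\ell/2)U.\tag{7}$$
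*Moreover,*
$$\beta U\le V-V^{\rm bec}\le U\le K\sqrt{\bar U}.\tag{8}$$

We use two modifications of $i$:
$$i_s=\ell-\ln(1+e^{-sL})-sLZ\quad(s_0\le s\le1),\qquad\hat\imath_\lambda=c(A)+\lambda d\quad(\tfrac23\le\lambda\le1).\tag{9}$$
Here $i_s=\ell$ when $A=0$, and $s_0\in[\frac12,1)$ depends only on $C$. Note that $i_1=\hat\imath_1=i$. The function $-\ln\mathbb E[e^{-\rho i_s}]$ is $E_0(\rho,s)$ in the notation of [1]. By Hölder's inequality it is at most $E_0(\rho)$, with equality at $s=1/(1+\rho)$.

For a variable $\imath$ from (9), let $G(\rho)=-\ln\mathbb E[e^{-\rho\imath}]$ and
$$r(z)=\begin{cases}\displaystyle\max_{0<\rho\le1/2}\frac{nG(\rho)-z^2/2}{\rho},&z>0,\\[2mm] n\mathbb E[\imath]-z\sqrt{n\operatorname{Var}\imath},&z\le0.\end{cases}\tag{10}$$
We write $r_s$ and $\hat r_\lambda$ for the two families. For $z>0$, let $\bar r(z)$ be given by (10) with $G=E_0^{\rm bsc}$. The next lemma is proved in Appendix B.

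**Lemma 2.** *In the range of Theorem 1, the following hold uniformly in $W\in\mathcal W$. The maximizer in (10) is $\Theta(z/\sqrt n)$, and $r(z)=n\mathbb E[\imath]-z\sqrt{n\operatorname{Var}\imath}+O(z^2)$. For every $s\in[s_0,1]$,*
$$\ln M^*(W)\ge r_s(z)+\tfrac12\ln(1+n\bar U)-K.\tag{11}$$
*For some $\lambda\in[\frac23,1]$ with $1-\lambda\le(4+\sigma)^{-1}+K|z|/\sqrt n$,*
$$\ln M^*(W)\le\hat r_\lambda(z)+\tfrac12\ln(1+nU)+K.\tag{12}$$
*For $z\ge1$,*
$$\ln M^{\rm bsc}\le\bar r(z)+\tfrac12\ln n+K.\tag{13}$$

*The best channel for $z\ge0$.* On the BEC, all variables in (9) equal $i$, and $U=\bar U=0$. Hence $\ln M^{\rm bec}=r^{\rm bec}(z)+O(1)$.

On a general channel, let $\xi=\ell-\hat\imath_\lambda\ge0$. Then $\mathbb E[\xi]=H$, and (7) gives $\mathbb E[\xi^2]\ge\ell H+U/11$. Jensen's inequality under the weight $\xi/H$ gives $\mathbb E[\xi^k]\ge\ell^{k-1}H$ for all $k\ge2$. These lower bounds are the moments for the BEC.

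Summing the exponential series, $\mathbb E[e^{\rho\xi}]$ exceeds its BEC value by at least $\rho^2U/22$. Both values lie in $[1,2]$, by (18) below, so $G^{\rm bec}(\rho)-G(\rho)\ge\rho^2U/44$. We evaluate this at the maximizer for $\hat r_\lambda(z)$ and use (12), obtaining
$$\ln M^*(W)\le\ln M^{\rm bec}-\frac{z\sqrt n\,U}{K}+\frac12\ln(1+nU)+K.\tag{14}$$
For $z=0$ this is immediate from (12). With $y=z\sqrt n\,U$, we have $(1+nU)(1+z\sqrt n)/n\le K+y$. Since $\frac12\ln(K+y)-y/K$ is bounded above, the upper bound in the first line of (5) follows.

For $W_\delta$, the function $\mathbb E[e^{\rho(\ell-i)}]$ is smooth in $(\rho,\delta)$ and even in $\delta$. At $\rho=0$, its value and its $\rho$-derivative are $1$ and $H$ for every $\delta$. It therefore differs from its value at $\delta=0$ by $O(\rho^2\delta^2)$. Using the maximizer for the BEC, we obtain
$$r_1(z)\ge r^{\rm bec}(z)-Kz\sqrt n\,\delta^2.$$
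Since $\bar U\ge\delta^2/K$, (11) gives the matching lower bound at the stated $\delta$.

*The best channel for $z\le0$.* For bounded $z$, Lemma 2 shows that (3) holds uniformly. So does (4) for the BSC, where $1-\lambda\le K/\sqrt n$. For $z\le0$, the second line of (5) follows from (12) and $\operatorname{Var}\hat\imath_\lambda\le V\le V^{\rm bsc}$.

*The worst channel.* Only the lower bound in (6) needs proof. Suppose first that $z\le1$, and put $y=\sqrt{nV}-\sqrt{nV^{\rm bec}}$. By (8), $y\le K\sqrt{n\bar U}$. Thus (11) with $s=1$ gives
$$\ln M^*(W)\ge nC-z\sqrt{nV^{\rm bec}}-zy+\ln(1+y)-K.$$
The right side is concave in $y$, so its minimum over the interval allowed by (1) occurs at an endpoint. The endpoint values are $\ln M^{\rm bec}+O(1)$ and $\ln M^{\rm bsc}+O(1)$.

Now let $z\ge1$. The function $E_0^{\rm bsc}$ is smooth and strictly concave, with expansion $\rho C-\rho^2V^{\rm bsc}/2+O(\rho^3)$. Hence the maximizer $\bar\rho$ for $\bar r(z)$ is $\Theta(z/\sqrt n)$, and $\bar r(z)=nC-z\sqrt{nV^{\rm bsc}}+O(z^2)$. Take $\alpha$ small and distinguish two cases.

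- If $V\ge\frac12(V^{\rm bec}+V^{\rm bsc})$, then $\bar U\ge1/K$ by (8). For $s=1/(1+\bar\rho)$, (1) gives $r_s(z)\ge\bar r(z)$.
- Otherwise, $r_1(z)-\bar r(z)\ge z\sqrt n/K-Kz^2\ge\frac12\ln n$ for large $n$.

In both cases, (11) and (13) give $\ln M^*(W)\ge\ln M^{\rm bsc}-K$. This proves (6).

*Intermediate values.* Let $P^*(m,W)$ be the least error probability with $m$ codewords. It is nondecreasing in $m$, and strictly increasing once it is positive. To see this, delete the worst word of an optimal code. If all words have the same positive error probability, delete instead a word into which another is sometimes decoded, and give its decoding region to that other word.

Let $M^-<m<M^+$. The function $P^*(m,\cdot)$ is continuous along mixtures of a worst and a best channel, so it equals $\varepsilon$ at some mixture $W$. Then $M^*(W)=m$. ∎

### B. Refinements and Applications

For fixed $\varepsilon<\frac12$, (14) confines the best channel to a small neighborhood of the BEC. The constant $\beta$ in (8) is approached by $W_\delta$ as $\delta\to0$, so a weak leak is the cheapest way to obtain a given $U$. This leads to the following theorem, proved in Appendix C.

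**Theorem 2.** *Fix $0<C<\ell$ and $0<\varepsilon<\frac12$. Let $\gamma=0.577\ldots$ be Euler's constant and*
$$\kappa=\frac12\ln\frac{2\pi\sqrt{V^{\rm bec}}}{\beta z}+\frac{(\ell-2C)(z^2-1)}6.\tag{15}$$
*As $n\to\infty$,*
$$\kappa-\gamma+o(1)\le\ln M^+-\Bigl(nC-z\sqrt{nV^{\rm bec}}+\tfrac14\ln n\Bigr)\le\kappa+0.02+o(1).\tag{16}$$
*The lower bound is achieved on $W_\delta$ with $\delta^2=\sqrt{V^{\rm bec}}/(\beta zp\sqrt n)$. Every sequence of channels in $\mathcal W$ with $\ln M^*=\ln M^+-O(1)$ has $V-V^{\rm bec}=\Theta(n^{-1/2})$.*

The two sides of (16) differ asymptotically by less than $0.87$ bit. We do not determine the exact constant.

*Small error probabilities.* For $e^{-\alpha n}\le\varepsilon\le\frac14$, we have $z^2=\Theta(\ln(1/\varepsilon))$, and (5) becomes
$$\ln M^+-\ln M^{\rm bec}=\frac14\ln\frac{n}{\ln(1/\varepsilon)}+O(1).$$
In this range, the BEC is within a bounded number of bits of the best channel exactly when $\varepsilon$ is exponentially small.

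*Crossing rate.* The explicit terms of (3), and of (4) for the BSC, agree at the rate
$$R_n=C-\frac{\sqrt{V^{\rm bec}}}{\sqrt{V^{\rm bsc}}-\sqrt{V^{\rm bec}}}\,\frac{\ln n}{2n}.\tag{17}$$
Equation (6) shows that no third channel intervenes. In the range of Theorem 1, and up to $O(1)$ nats, the worst channel is the BSC below $R_n$ and the BEC above it.

*Intermediate third-order terms.* Fix $\varepsilon$. The bound on $1-\lambda$ in Lemma 2 gives
$$|\hat r_\lambda(z)-r_1(z)|=O\bigl(1+\sqrt n(1-\lambda)U\bigr)=O(1).$$
For $W_\delta$, both $U$ and $\bar U$ are $\Theta(\delta^2)$. Hence, uniformly in $0\le\delta\le\delta_0$,
$$\ln M^*(W_\delta)=nC-z\sqrt{nV}+\tfrac12\ln(1+n\delta^2)+O(1).$$
This joins (3) to (4). Every coefficient of $\ln n$ in $[0,\frac12]$ occurs along some sequence of channels of capacity $C$.

*Exact error probability of specific codes.* Very near the BEC, the order of uncoded transmission holds at every length and rate. The proof is in Appendix D.

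**Theorem 3.** *Fix $0<C<\ell$ and a code with at least two distinct codewords. There is $\tau>0$, depending on $C$ and the code, such that $P_e(W)<P_e({\rm BEC})$ for every $W\in\mathcal W$ other than the BEC with $V<V^{\rm bec}+\tau$.*

Apply this to a code that is optimal for the BEC. It follows that there is no $n\ge1$ and $M\ge2$ for which the BEC minimizes $P^*(M,W)$ over $\mathcal W$.

*Connection with Polyanskiy, Altuğ and Wagner, and Moulin.* For a fixed symmetric channel, Altuğ and Wagner [8] completed the proof that the third-order coefficient is $0$ or $\frac12$. The coefficient $\frac14$ is consistent with this, because the best channel varies with $n$. Our converse uses a threshold that depends on the subchannels, an idea that appears for singular channels in [8] and [9]. Our achievability argument follows [6], with Esseen's concentration inequality [10] supplying uniformity. Moulin [11] bounded the constant term by Edgeworth expansions, and Yavas, Kostina and Effros [12] treated subexponential error probabilities. Both works concern a fixed nonsingular channel. Theorem 2 adapts the Edgeworth approach and, like Honda [13], evaluates random coding without the union bound.

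## Appendix A: Proof of Lemma 1

Put $x=L/2$. Then $v=x^2\operatorname{sech}^2x$ and $dc/dx=x\operatorname{sech}^2x$. The function $F=\ell v-2hc$ vanishes at $x=0$ and as $x\to\infty$. Its derivative is
$$F'=2x\operatorname{sech}^2x\cdot F_1,\qquad F_1=2c-\ell x\tanh x,$$
and
$$F_1'=x\operatorname{sech}^2x\Bigl(2-\ell-\ell\,\frac{\sinh2x}{2x}\Bigr).$$
The last factor decreases from $2-2\ell>0$ to $-\infty$. Thus $F_1$ starts at zero, increases, and then decreases to $-\infty$. So $F$ first increases and then decreases, which gives $F\ge0$, that is, $hc\le\ell v/2$.

Since $c^2=\ell c-hc$, we have $\operatorname{Var}c(A)=V^{\rm bec}-\mathbb E[hc]$. This proves (7) and the first two inequalities in (8).

For $L\le1$ we have $u=2v$, and for $L>1$ we have $v^2/u\le L^4e^{-L}/2$. Hence $v^2\le Ku$, and $U^2\le K\bar U$. ∎

## Appendix B: Proof of Lemma 2

*Tail estimates.* We use exponential tilting as in [14], keeping all constants uniform. Let $\imath$ be a variable from (9), let $\Sigma$ be its sum over the $n$ uses, and put $\xi=\ell-\imath$. Then
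$$\xi\ge0,\qquad\mathbb E[e^\xi\mid A]\le2,\qquad\operatorname{Var}\xi\ge V^{\rm bec}/2.\tag{18}$$
For $i_s$ and $A=a>0$, the conditional expectation is $(a^s+(1-a)^s)(a^{1-s}+(1-a)^{1-s})\le2$. Also $|\partial i_s/\partial s|\le LZ+Le^{-sL}$, so $\|i_s-i\|_2\le K(1-s)$ for $s\ge\frac12$. This gives the variance bound when $s_0$ is close to one. For $\hat\imath_\lambda$, (18) follows from convexity of the exponential and (7).

For $0\le\rho\le\frac12$, let $\tilde{\mathbb P}$ reweight each use by $e^{\rho\xi}/\mathbb E[e^{\rho\xi}]$. This density is at least $\frac12$, and the induced density of $A$ lies in $[\frac12,2]$. The tilted third moment of $\xi$ is bounded, and
$$V^{\rm bec}/4\le-G''\le K,\qquad|G'''|\le K.$$
The Berry–Esseen theorem therefore applies with a uniform constant. Splitting the uses into two halves, we obtain:

(★) Under $\tilde{\mathbb P}$, the contribution of either half to $\Sigma$ falls in any given interval of length $b$ with probability at most $K(1+b)/\sqrt n$.

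We now let $z$ range over $[-Q^{-1}(\varepsilon_0)-1,\sqrt n/K]$. For $z>0$, the maximizer in (10) solves
$$z^2/2=n(G-\rho G')=-n\int_0^\rho xG''(x)\,dx.$$
So $\rho=\Theta(z/\sqrt n)$, and we restrict the range so that $\rho\le\frac14$. Furthermore,
$$r=nG'(\rho)=\tilde{\mathbb E}[\Sigma],\qquad w:=\rho\sqrt{-nG''(\rho)}=z(1+O(\rho)).$$
Taylor's formula now gives the stated expansion of $r$. Also $|r'(z)|=z/\rho\le K\sqrt n$.

For $z\le0$ we take $\rho=0$, and the bound on $r'$ still holds. In both cases,
$$d\mathbb P=\omega\,e^{\rho(\Sigma-r)}\,d\tilde{\mathbb P},\qquad\omega=e^{-\max(z,0)^2/2}\le K\phi(z).\tag{19}$$
With $f=\phi(z)/\sqrt n$, we claim that
$$\bigl|\mathbb P[\Sigma\le r]-Q(z)\bigr|\le Kf.\tag{20}$$
For $z\le0$ this is the Berry–Esseen theorem. For $z>0$, that theorem and (19) give $\mathbb P[\Sigma\le r]=\omega\,(m(w)+O(n^{-1/2}))$, where
$$m(w)=\int_0^\infty e^{-wx}\phi(x)\,dx=e^{w^2/2}Q(w).$$
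Since $|m'(w)|\le w^{-2}$, we have $|m(w)-m(z)|\le K\rho/z\le K/\sqrt n$. This proves (20).

It suffices to prove each coding bound with error probability $Q(z)\pm Kf$. Indeed, for $\alpha$ small and $n$ large, a shift of $z$ by $3K/\sqrt n$ changes $\phi(z)$ by at most a factor of two. Such a shift absorbs the term $Kf$ and changes $r$ by $O(1)$.

*Achievability.* Take $\imath=i_s$ and independent uniform codewords. Let $\Pi$ be the conditional probability that a given competitor is at least as likely as the transmitted word.

Given $A^n$, multiply the uniform law on noise patterns by the exponential of their $i_s$-sum. The result is a product probability law with flip probabilities $(1+e^{sL(A_k)})^{-1}\in[A_k,\frac12]$. If $\Sigma'$ is the $i_s$-sum under this law, then $\Pi$ is the expectation of $e^{-\Sigma'}\mathbf 1\{\Sigma'\ge\Sigma\}$.

Esseen's inequality [10] states that, for independent $X_k$ with independent copies $X_k'$,
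$$\sup_y\mathbb P\Bigl[y\le\sum_kX_k\le y+1\Bigr]\le K\Bigl(\sum_k\mathbb E\min\{1,(X_k-X_k')^2\}\Bigr)^{-1/2},$$
with an absolute constant. For $\Sigma'$, the $k$th term on the right is at least $u(A_k)/4$. Summing over unit intervals gives
$$\Pi\le Ke^{-\Sigma}(1+Y)^{-1/2},\qquad Y=\sum_{k\le n/2}u(A_k).$$
Under $\tilde{\mathbb P}$, the mean of $Y$ is at least $n\bar U/K$, and its variance is at most its mean. Chebyshev's inequality yields $\tilde{\mathbb E}[(1+Y)^{-1/2}]\le K(1+n\bar U)^{-1/2}$. Applying (19), conditioning on the first half, and using (★), we find
$$\mathbb E[\Pi;\Sigma>r]\le Kfe^{-r}(1+n\bar U)^{-1/2}.$$
Some code has $P_e\le\mathbb P[\Sigma\le r]+(M-1)\mathbb E[\Pi;\Sigma>r]$. For $M=\lceil e^r\sqrt{1+n\bar U}\rceil$, this is at most $Q(z)+Kf$. This proves (11).

*Converse.* Given $A^n$, the likelihood of a noise pattern is $2^{-n}e^S$. Let $t$ be any function of $A^n$. Summing $e^S\le(e^S-e^t)^++e^t$ over the decoding regions gives
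$$P_e\ge\mathbb E\min\{1,e^{t-S}\}-\frac{\mathbb E[e^t]}M\ge\mathbb P[S\le t]-\frac{\mathbb E[e^t]}M.\tag{21}$$

Take $\imath=\hat\imath_\lambda$, so that $\Sigma=T+\lambda D$, and put $\nu=4+\sigma$. The parameter $\rho\in[0,\frac14]$ is continuous in $\lambda$. We may therefore choose $\lambda\in[\frac23,1]$ with $1/\lambda=1+\rho+1/\nu$. This also gives the stated bound on $1-\lambda$. Set
$$t=r-\rho(T-r)-|T-r|/\nu.$$

If $T\ge r$, then $S\le t$ is equivalent to $\Sigma\le r$. If $T<r$, it is equivalent to $T+D/(1+\rho-1/\nu)\le r$. In both cases it is implied by $\Sigma+3D^+/\nu\le r$. By (19) and (20),
$$\mathbb P[S\le t]\ge Q(z)-Kf-\omega\,\tilde{\mathbb P}\bigl[r-3D^+/\nu<\Sigma\le r\bigr].$$

Write $D=D_1+D_2$ for the two halves, so that $D^+\le2\max\{D_1^+,D_2^+\}$. Conditioning on each half in turn and applying (★) to the other bounds the last term by $Kf\,(1+\tilde{\mathbb E}[D_1^++D_2^+]/\nu)$. Given $A^n$, the tilting density for the first half is a nonincreasing function of $D_1$. Hence
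$$\tilde{\mathbb E}[D_1^+\mid A^n]\le\mathbb E[D_1^+\mid A^n]\le\Bigl(\sum_kv(A_k)\Bigr)^{1/2}.$$
Thus $\tilde{\mathbb E}[D_1^+]\le\sqrt2\,\sigma$, and likewise for $D_2$. It follows that $\mathbb P[S\le t]\ge Q(z)-Kf$.

Next, Jensen's inequality gives $\tilde{\mathbb E}[e^{\rho\lambda D}\mid A^n]=1/\mathbb E[e^{-\rho\lambda D}\mid A^n]\le1$. By (19),
$$\mathbb E[e^t]\le\omega e^r\,\tilde{\mathbb E}\bigl[e^{-|T-r|/\nu}\bigr]\le K\nu fe^r.$$
The last step is trivial if $U\ge V^{\rm bec}/2$, since then $\nu\ge\sqrt n/K$. Otherwise $\operatorname{Var}c(A)=V-U\ge V^{\rm bec}/2$, the tilted variance is at least half of this, and the Berry–Esseen theorem applies to $T$.

So $M\ge\nu e^r$ forces $P_e\ge Q(z)-Kf$, which proves (12).

Finally, on the BSC take $\imath=i_s$ with $s=1/(1+\bar\rho)$, where $\bar\rho$ is the maximizer for $\bar r(z)$. Then $r=\bar r(z)$, $\rho=\bar\rho$, and $(1+\rho)\Sigma=S+nE_0^{\rm bsc}(\rho)$. Hence $\Sigma\le r$ is equivalent to $S\le r-z^2/2$. With $t=r-z^2/2$, (21) shows that $M\ge\sqrt n\,e^r$ forces $P_e\ge Q(z)-Kf$. This proves (13). ∎

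## Appendix C: Proof of Theorem 2

Here $\varepsilon$ is fixed, and constants may depend on all fixed parameters. By (5) and (14), every sequence of channels with $\ln M^*=\ln M^+-O(1)$ has $\sigma^2=\Theta(\sqrt n)$. With (8), this proves the last assertion of the theorem. Put
$$r_n=nC-z\sqrt{nV}+\frac{(\ell-2C)(z^2-1)}6,\qquad f_n=\frac{\phi(z)}{\sqrt{nV^{\rm bec}}}.$$
Let $N$ be a standard Gaussian variable. We remove lattice effects by adding a uniform variable, as in [15, Sec. XVI.4].

**Lemma 3.** *Consider a sequence of channels in $\mathcal W$ with $\sigma^2=\Theta(\sqrt n)$. Let $g$ be Lipschitz, let $\Xi$ have a fixed integrable law, and let $J$ be uniform on $[-\ell/2,\ell/2]$. Assume that $J$, $\Xi$ and the channel variables are independent. Then*
$$\mathbb P\bigl[S+J+\Xi+g(D/\sigma)\le r_n\bigr]=\varepsilon-f_n\bigl(\mathbb E[\Xi]+\mathbb E[g(N)]+o(1)\bigr).\tag{22}$$
*For leaky erasure channels, $J$ may instead be uniform on $[-\eta,\eta]$ for any fixed $\eta>0$.*

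*Proof.* Since $U\to0$ and $v>0$ on $(0,\frac12)$, the law of $A$ converges to that of the BEC. So $i$ converges in law to a variable on $\{0,\ell\}$. By (18), its moments converge too. In particular, its third central moment $\mu_3$ satisfies $\mu_3/V\to\ell-2C$.

Let $j=\sqrt{-1}$, fix a real $\theta$, and put $\chi(t)=\mathbb E[e^{jt(i-C)+j\theta d/\sigma}]$. From $\mathbb E[d]=0$ and $\mathbb E[d^2]=\sigma^2/n$,
$$|\chi(t)|\le\bigl|\mathbb E[e^{jt(i-C)}]\bigr|+|\theta t|\sqrt{V/n}+\theta^2/(2n).$$
Hence $|\chi(t)|^n\le Ke^{-nVt^2/8}$ on a fixed interval $|t|\le t_0$. Lindeberg's theorem gives
$$\chi\bigl(t/\sqrt{nV}\bigr)^n\to e^{-(t^2+\theta^2)/2}.$$
It applies because the summands have uniformly exponential tails and $\sigma$ grows polynomially. The correlation of $S$ and $D$ is $\sigma/\sqrt{nV}\to0$.

Let $\chi_J(t)=\sin(\ell t/2)/(\ell t/2)$. We claim that
$$\int_{|t|>t_0}|\chi(t)|^n\,|\chi_J(t)|\,\frac{dt}{|t|}=o(n^{-1/2}).\tag{23}$$
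The function $|\chi|^{2\lfloor n/2\rfloor}$ is the joint characteristic function, at $(t,\theta)$, of the difference of two independent copies of $(S,D/\sigma)$ summed over $\lfloor n/2\rfloor$ uses. Let $S^\circ$ be the first coordinate of this difference. For any $t_1$, the integral of this function against $e^{-(t-t_1)^2/2}$ is at most $\sqrt{2\pi}\,\mathbb E[e^{-(S^\circ)^2/2}]\le K/\sqrt n$, by (★). So $|\chi|^n$ has integral at most $K/\sqrt n$ over every unit interval.

Consequently, the range $|t|>B$ contributes at most $K/(B\sqrt n)$ to (23). The $B^{-1}$-neighborhoods of the nonzero multiples of $2\pi/\ell$ obey the same bound, since $|\chi_J(t)/t|\le1/(Bt^2)$ there. On the remaining compact set, $\chi$ converges uniformly to a function of modulus less than one. Letting $B\to\infty$ proves (23).

For $W_\delta$, conditioning on $A$ gives $|\chi(t)|\le1-(t+\theta/\sigma)^2\delta^2/K$ for $|t|\le B$ and large $n$. Since $n\delta^2=\Theta(\sqrt n)$, the whole range $t_0<|t|\le B$ is negligible. Then (23) holds for any fixed width of $J$.

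Take $\theta=0$ and $t=y/\sqrt{nV}$ with $|t|\le t_0$, decreasing $t_0$ if necessary. The fourth moments are bounded, so Taylor expansion gives
$$\chi(t)^n\chi_J(t)=e^{-y^2/2}\Bigl(1+\frac{\mu_3(jy)^3}{6V^{3/2}\sqrt n}\Bigr)+O\Bigl(\frac{y^2+y^6}n\,e^{-y^2/8}\Bigr).$$
By Fourier inversion and (23), uniformly in $x$,
$$\mathbb P\bigl[S+J\le nC+x\sqrt{nV}\bigr]=Q(-x)+\frac{\mu_3(1-x^2)\phi(x)}{6V^{3/2}\sqrt n}+o(n^{-1/2}).$$
Thus $X=S+J-r_n$ satisfies $\mathbb P[X\le0]=\varepsilon+o(f_n)$. For general $\theta$, inversion, (23) and dominated convergence give
$$\mathbb E\bigl[e^{j\theta D/\sigma};a<X\le b\bigr]=f_n\bigl((b-a)e^{-\theta^2/2}+o(1)\bigr).$$
By Lévy's continuity theorem, the law of $(X,D/\sigma,\Xi)$, divided by $f_n$ and restricted to $|X|\le B$, converges weakly. The limit is the product of Lebesgue measure on $[-B,B]$ and the laws of $N$ and $\Xi$.

Put $\Delta=\Xi+g(D/\sigma)$. The function $\mathbf 1\{X+\Delta\le0\}-\mathbf 1\{X\le0\}$ is bounded and is continuous almost everywhere for this limit. Its limiting integral tends to $-\mathbb E[\Xi]-\mathbb E[g(N)]$ as $B\to\infty$.

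It remains to bound $\mathbb P[B<|X|\le|\Delta|]$. We have $|\Delta|\le\max\{Y_1,Y_2\}$, where $Y_k=K(1+|\Xi|+|D_k|/\sigma)$. By (★), the probability is at most $Kn^{-1/2}\sum_k\mathbb E[Y_k;Y_k>B]$. Since $\mathbb E[D_k^2]\le\sigma^2$, the sum tends to zero as $B\to\infty$, uniformly in $n$. ∎

Below, $\Gamma$ is an independent exponential variable of mean one, and $\eta>0$ is small.

*Upper bound.* Take channels attaining $M^+$. Let $g(y)=y^2/2$ for $|y|\le B$ and $g(y)=B|y|-B^2/2$ otherwise. Put $r=r_n+\frac12+4\eta$. Apply (21) with
$$t=r-J-g\bigl((T-r)/\sigma\bigr),$$
and average over $J$. The first term of the bound equals $\mathbb P[S-\Gamma\le t]$.

Let $Y=J-\Gamma+g(D/\sigma)$. We have $g((T-r)/\sigma)\le g(D/\sigma)+B|S-r|/\sigma$. Once $2B/\sigma\le\eta$, the event $S-\Gamma\le t$ is therefore implied by $S+Y+\eta|Y|\le r$. Using $|Y|\le1+\Gamma+g(D/\sigma)$ and $\mathbb E[g(N)]\le\frac12$, Lemma 3 gives
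$$\mathbb P[S-\Gamma\le t]\ge\varepsilon+f_n(1+\eta+o(1)).$$

Let $I=\int e^{-g(y)}dy$ and $\zeta=\mathbb E[e^{-J}]=1/(\sqrt2\,\ell)$. The Berry–Esseen theorem for $T$, whose error is $O(n^{-1/2})=o(\sigma f_n)$, gives
$$\mathbb E[e^t]=\zeta\sigma Ie^rf_n(1+o(1)).$$
So $M\ge\zeta\sigma Ie^r$ forces $P_e>\varepsilon$ for large $n$. Letting $\eta\to0$ and $B\to\infty$, we obtain
$$\ln M^+\le r_n+\tfrac12\ln(2\pi e\sigma^2)+\ln\zeta+o(1),$$
where $\ln\zeta<0.02$. By (8),
$$\sqrt{nV}\ge\sqrt{nV^{\rm bec}}+\frac{\beta\sigma^2}{2\sqrt{nV^{\rm bec}}}+o(1).\tag{24}$$
The resulting bound is largest at $\sigma^2=\sqrt{nV^{\rm bec}}/(\beta z)$. Substitution gives the right side of (16).

*Lower bound.* For the stated $W_\delta$, the noisy subchannel has $v\sim\delta^2$ and $hc\sim\ell\delta^2/2$. Hence $\sigma^2\sim\sqrt{nV^{\rm bec}}/(\beta z)$, and (24) holds with equality.

Outside an event of probability $o(f_n)$, we have $S\ge0$ and the number of noisy uses is within $n^{2/3}$ of $nq$. Given such an $A^n$, the variable $D$ is a centered binomial variable scaled to a lattice of span $L\to0$, with variance $\sigma^2(1+o(1))$. By the de Moivre–Laplace theorem, its mass at a lattice point $x$ is $(L/\sigma)(\phi(x/\sigma)+o(1))$, uniformly in $x$. The pairwise probability of Appendix B is therefore
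$$\Pi=e^{-S}\sum_{k\ge0}e^{-kL}\,\frac L\sigma\Bigl(\phi\Bigl(\frac{D+kL}\sigma\Bigr)+o(1)\Bigr)=\frac{e^{-S}}\sigma\bigl(\phi(D/\sigma)+o(1)\bigr).$$

Now let $g(y)=\min\{y^2/2,B\}$. Since $\Pi\to0$ uniformly, for large $n$ we have $-\ln(1-\Pi)\le e^{\eta-S-g(D/\sigma)}/(\sigma\sqrt{2\pi})$. The random-coding error probability is at most $\mathbb E[1-(1-\Pi)^M]$. With $J$ uniform on $[-\eta,\eta]$, this is at most
$$\mathbb P\Bigl[S+J+\ln\Gamma+g(D/\sigma)\le\ln\frac M{\sigma\sqrt{2\pi}}+2\eta\Bigr]+o(f_n).$$
Since $\mathbb E[\ln\Gamma]=-\gamma$, Lemma 3 shows that this is below $\varepsilon$ for large $n$ whenever
$$\ln M\le r_n+\ln(\sigma\sqrt{2\pi})+\mathbb E[g(N)]-\gamma-3\eta.$$
Letting $\eta\to0$ and $B\to\infty$ gives the left side of (16). ∎

## Appendix D: Proof of Theorem 3

Let $g(x)$ be the error probability of the code on the BEC with erasure probability $x$. Given the set of erased positions, the error probability is a nondecreasing, nonconstant function of that set. So $g$ is a polynomial with $g'>0$ on $(0,1)$. Choose $g_1,g_2>0$ with $g_1\le g'\le g_2$ near $p$.

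Fix $\eta\in(0,\frac14)$. Call a channel use *strong* if $A\le\eta$, *weak* if $A\ge\frac12-\eta$, and *middle* otherwise. Put
$$a=\mathbb E[A;\text{strong}],\qquad b=\mathbb E[1-2A;\text{weak}],\qquad w=\mathbb P[\text{middle}].$$
All three vanish only for the BEC. As $V\to V^{\rm bec}$, (8) gives $U\to0$, so $a,b,w\to0$ and $\mathbb P[\text{weak}]\to p$. We turn $W$ into an erasure channel in three steps.

1. Make the strong uses noiseless. By coupling, the error probability falls by at most $na$.

2. Erase the weak uses. This cannot help for any pattern of classes. If all uses are weak, the success probability becomes $1/M$. Before the change it was at least $2(1-A_k)/M$, where $k$ is a position at which two codewords differ. So the error probability rises by at least $\mathbb P[\text{weak}]^{n-1}b/M$.

3. Replace each middle use by a BEC with erasure probability $2A$. Suppose there is exactly one middle use. The other uses leave a list of equally likely codewords. If they all agree at the middle position, neither channel helps. Otherwise, both channels multiply the success probability by $2(1-A)$. Only patterns with two or more middle uses matter, so the error probability changes by at most $n^2w^2$.

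The result is a BEC with erasure probability $p'=\mathbb P[\text{weak}]+\mathbb E[2A;\text{middle}]$, whereas $p=\mathbb E[h(A)]/\ell$. On strong uses, $h(A)/\ell\ge A\log_2(1/\eta)$. On weak uses, $1-h(A)/\ell\le(1-2A)^2\le2\eta(1-2A)$. On middle uses, $h(A)/\ell-2A\ge m_\eta$ for some $m_\eta>0$. Thus
$$p'\le p+2\eta b-a\log_2(1/\eta)-m_\eta w.$$
For $V$ close enough to $V^{\rm bec}$, we conclude that
$$P_e(W)-g(p)\le a\Bigl(n-g_1\log_2\frac1\eta\Bigr)+b\Bigl(2g_2\eta-\frac{(p/2)^{n-1}}M\Bigr)+w\bigl(n^2w-g_1m_\eta\bigr).$$
Choose $\eta$ so that the first two coefficients are negative, and then $\tau$ so that the third is negative. Since $a,b,w$ are not all zero, $P_e(W)<g(p)$. ∎

## References

[1] A. Guillén i Fàbregas, I. Land, and A. Martinez, "Extremes of error exponents," *IEEE Trans. Inf. Theory*, 2013; arXiv:1212.1098.

[2] M. Alsan, "Extremality for Gallager's reliability function $E_0$," *IEEE Trans. Inf. Theory*, 2015; arXiv:1312.4468.

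[3] Y. Geng, C. Nair, S. Shamai, and Z. V. Wang, "On broadcast channels with binary inputs and symmetric outputs," *IEEE Trans. Inf. Theory*, 2013; arXiv:1001.2062.

[4] E. Şaşoğlu, *Polar Coding Theorems for Discrete Systems*, Ph.D. dissertation, EPFL, 2011.

[5] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

[6] Y. Polyanskiy, *Channel Coding: Non-Asymptotic Fundamental Limits*, Ph.D. dissertation, Princeton University, 2010, Sec. 3.4.5.

[7] M. Tomamichel and V. Y. F. Tan, "A tight upper bound for the third-order asymptotics for most discrete memoryless channels," *IEEE Trans. Inf. Theory*, 2013; arXiv:1212.3689.

[8] Y. Altuğ and A. B. Wagner, "The third-order term in the normal approximation for singular channels," arXiv:1309.5126.

[9] Y. Polyanskiy, "Saddle point in the minimax converse for channel coding," *IEEE Trans. Inf. Theory*, 2013.

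[10] C. G. Esseen, "On the concentration function of a sum of independent random variables," *Z. Wahrscheinlichkeitstheorie verw. Geb.*, vol. 9, 1968.

[11] P. Moulin, "The log-volume of optimal codes for memoryless channels, asymptotically within a few nats," *IEEE Trans. Inf. Theory*, 2017; arXiv:1311.0181.

[12] R. C. Yavas, V. Kostina, and M. Effros, "Third-order analysis of channel coding in the small-to-moderate deviations regime," arXiv:2203.01418.

[13] J. Honda, "Exact asymptotics for the random coding error probability," in *Proc. IEEE Int. Symp. Inf. Theory*, 2015.

[14] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, 1960.

[15] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.
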